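\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\fm}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\dirac}{\boldsymbol\delta}

\title{Oscillating Exercise Boundaries for Multiple-Exercise Puts\\
under Nearly Constant Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether the exercise boundary of an American put with maturity $T$,
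$m\ge2$ optional rights and refractory period $\delta$ must be nondecreasing between
the deadlines $T-j\delta$. We construct counterexamples with a smooth
time-homogeneous local volatility arbitrarily close to a constant $\sigma_0$.
They require $\sigma_0^2\le2\vartheta r$ for a fixed $\vartheta<1$, where $r$ is the
interest rate, and a sufficiently large value of $r^2\delta/\sigma_0^2$.
In these examples the boundary passes from one side of the perpetual threshold to the
other at least any prescribed number of times in each strip
$(T-(j+1)\delta,T-j\delta)$, $1\le j<m$.
For two rights we determine exactly where monotonicity can fail. The boundary is
nondecreasing on $[0,T-2\delta]$ and on $(T-\delta,T)$ for every volatility in our
class, and every open subinterval of $(T-2\delta,T-\delta)$ carries a counterexample.
For large $m$, failure can occur more than $0.078\,m\delta$ before the first deadline.
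The case of exactly constant volatility is not decided here.
\end{abstract}

\section{Introduction}
In a time-homogeneous model, the exercise boundary of an American put rises as maturity
approaches; see \cite{Jacka,PS}. The reason has nothing to do with the form of the
volatility: a shorter horizon lowers the value of waiting and leaves the payoff
unchanged. Our aim is to find out how much of this monotonicity survives when the
holder has several rights separated by a refractory period.

Continuous-time multiple stopping was developed by Carmona and Touzi \cite{CT} and,
for linear diffusions, by Carmona and Dayanik \cite{CD}. With a finite horizon the
value can jump at the feasibility deadlines
\begin{align*}
 d_j:=T-j\delta,\qquad j=0,1,2,\ldots;
\end{align*}
see Bender \cite{Bender}. For a Black--Scholes swing put whose rights must all be used,
De Angelis and Kitapbayev \cite{DK} obtained continuous and monotone exercise boundaries.

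The closest earlier work is that of Ano \cite{Ano}, where rights may expire unused.
In the Black--Scholes model he proves that the $m$-right problem has a single boundary
$b^{[m]}$, that these boundaries are ordered in $m$, and that they are locally Lipschitz
on each open deadline strip. His computed boundaries are nondecreasing on every strip,
and he leaves the proof of this property open. The threshold structure and the ordering
extend to time-homogeneous diffusions under a single-crossing condition \cite{AnoIto}.
Since one-right monotonicity holds in the same generality, one might expect stripwise
monotonicity to be a further structural property of the problem.

The main contribution of this paper is to show that it is not. Fix $\vartheta<1$ and a
reference volatility with $\sigma_0^2\le2\vartheta r$. Given $m\ge2$, $\ell\ge1$ and
$\varepsilon>0$, and provided that $r^2\delta/\sigma_0^2$ is large enough, we construct
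a smooth local volatility with $|\sigma/\sigma_0-1|\le\varepsilon$ and the following
property. At one fixed asset price, the optimal decision alternates between waiting and
exercising at $2\ell$ successive times inside each strip $(d_{j+1},d_j)$, $1\le j<m$
(Theorem~\ref{th:main}). Thus monotonicity cannot even be replaced by a bound, uniform
over nearly constant volatilities, on the number of oscillations.

We also locate the failure. The two-right boundary is nondecreasing on $[0,T-2\delta]$
for every admissible volatility, constant or not (Theorem~\ref{th:two}). This range is
optimal. Under parameter restrictions of the same kind, every open subinterval of
$(T-m\delta,T-\delta)$ carries a counterexample for $b^{[m]}$. For large $m$ there are
also counterexamples at a distance proportional to $m\delta$ before the first deadline
$d_{m-1}$ (Theorem~\ref{th:where}).

The mechanism can be described informally. A slight increase of the volatility far out
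of the money creates bound states of the pricing operator. After a ground-state change
of measure, the asset spends most of its time in that region and makes short, rare
visits to the strike. If these visits occur at a rate of order $1/\delta$, the holder
behaves like a counter with dead time $\delta$ \cite{Feller}, and the renewal density of
such a counter oscillates.

The proof uses three known devices. The deadline-aligned Bermudan recursion for
marginal-right values comes from \cite{Ano}. The volatilities are built from the
reflectionless potentials of Kay and Moses \cite{KM,GGKM}; for the passage between
Schr\"odinger operators and local volatility models, see \cite{ACCL,HL}. Finally, we
transform the premium equation at a point that always belongs to the stopping region,
in the spirit of Christensen and Fischer \cite{CF}. The new steps are an explicit
formula for the weak limit of the rescaled boundary (Theorem~\ref{th:profile}) and the
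choice of spectral data for which this limit changes sign many times.

Section~\ref{sec:model} sets up the model and proves a weighted bound for the exercise
premiums. Section~\ref{sec:two} treats two rights. Section~\ref{sec:vol} constructs the
volatilities, Section~\ref{sec:profile} computes the limit profile, and
Section~\ref{sec:osc} gives the counterexamples. The appendix verifies the threshold
structure for our class of models.

\section{Model and multiple stopping}\label{sec:model}
\subsection{Values and marginal-right values}
Fix $r,K,\delta>0$ and put $g(x):=(K-x)^+$. A volatility $\sigma$ is \emph{admissible}
if $y\mapsto\sigma(e^y)$ is smooth, bounded away from zero, and bounded together with
each of its derivatives. The asset price and its generator are
\begin{align*}
 \dd X_u=rX_u\dd u+\sigma(X_u)X_u\dd B_u,\qquad
 \cL=\tfrac12\sigma(x)^2x^2\partial_{xx}+rx\partial_x .
\end{align*}
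Write $\cP_uF(x):=\E_x[e^{-ru}F(X_u)]$. This operator preserves monotonicity and fixes
the function $x$. Hence it does not increase Lipschitz constants.

We work with the time to maturity $s\in[0,\infty]$. The $k$-right value is
\begin{align*}
 V_k(s,x):=\sup\E_x\Bigl[\sum_{i=1}^k e^{-r\tau_i}g(X_{\tau_i})\one_{\{\tau_i\le s\}}\Bigr],
\end{align*}
where the stopping times satisfy $\tau_{i+1}\ge\tau_i+\delta$ and infinite times earn
nothing. Set $V_0:=0$, and $V_k(s):=0$ for $s<0$. Treating the rights separately, or
splitting the exercises at time $s$, gives
\begin{equation}\label{eq:split}
 V_k\le kV_1,\qquad 0\le V_k(\infty)-V_k(s)\le\cP_sV_k(\infty)\quad(0\le s<\infty).
\end{equation}
Following \cite{Ano}, define the \emph{marginal-right value}
\begin{align*}
 f_k(s):=V_k(s)-\cP_\delta V_{k-1}(s-\delta).
\end{align*}
The stopping set at horizon $s$ is $\{x:f_k(s,x)=g(x)\}$.

We use the classical solution of the perpetual one-right problem; see, for example,
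\cite{EH}. Let $\varphi$ be the positive decreasing solution of $\cL\varphi=r\varphi$.
It is strictly convex, and there is a unique $b_*\in(0,K)$ with
\begin{equation}\label{eq:perp}
 K=b_*-\varphi(b_*)/\varphi'(b_*).
\end{equation}
The function $V_1(\infty)$ is $C^1$, equals $g$ on $(0,b_*]$, and is a multiple of
$\varphi$ on $[b_*,\infty)$. In particular, $(r-\cL)V_1(\infty)=rK\one_{(0,b_*]}$.

\subsection{Bermudan approximation and exercise premiums}
Let $h=\delta/M$ with $M$ a positive integer. For $0\le n\le\infty$, let $V_k^n$ be the
value with horizon $nh$ and exercise restricted to multiples of $h$. Put $V_k^n:=0$ for
$n<0$. Discrete dynamic programming gives
\begin{equation}\label{eq:berm}
 V_k^n=\max\{g+\cP_\delta V_{k-1}^{n-M},\ \cP_hV_k^{n-1}\},\qquad 0\le n\le\infty .
\end{equation}
Define $f_k^n:=V_k^n-\cP_\delta V_{k-1}^{n-M}$, $e_k^n:=V_k^n-\cP_hV_k^{n-1}$, and
\begin{equation}\label{eq:xi}
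 \xi_k^n:=\cP_hV_k^{n-1}-\cP_\delta V_{k-1}^{n-M}
        =\cP_hf_k^{n-1}-\cP_\delta e_{k-1}^{n-M}.
\end{equation}
Then \eqref{eq:berm} reads
\begin{equation}\label{eq:parts}
 f_k^n-g=(\xi_k^n-g)^+,\qquad e_k^n=(\xi_k^n-g)^-,\qquad 0\le n\le\infty .
\end{equation}
We write $\dirac_a$ for the unit mass at $a$.

\begin{proposition}[Exercise boundaries and premium measures]\label{prop:structure}
Let $\sigma$ be admissible and $k\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $|V_k^{\lfloor s/h\rfloor}(x)-V_k(s,x)|\le C(1+x)\sqrt h$, uniformly in $s\le\infty$.
\item For $0<s\le\infty$ the stopping set is $(0,b_k(s)]$, with $b_*\le b_k(s)<K$.
\item The distribution $\mu_k:=(\partial_s-\cL+r)V_k$ on $\R\times(0,\infty)$ is the limit
of $\sum_ne_k^n\dirac_{nh}(\mathrm ds)$ as $h\downarrow0$, and
$a_k(\infty):=(r-\cL)V_k(\infty)$ is the limit of $e_k^\infty/h$. Moreover,
\begin{align}
 \mu_k&=a_k(s)\dd s+\sum_{j=0}^{k-1}\Delta_{k,j}\,\dirac_{j\delta}(\mathrm ds),\notag\\
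 (\partial_s-\cL+r)f_k&=\mu_k-\cP_\delta\mu_{k-1}(\cdot-\delta).\label{eq:f-eq}
\end{align}
Here $0\le\Delta_{k,j}\le g$, and $\Delta_{k,j}$ vanishes off the stopping set at
horizon $j\delta$. The density $a_k$ is bounded and vanishes for $s<0$. With $a_0:=0$,
it satisfies, for almost every $s>0$ and for $s=\infty$,
\begin{equation}\label{eq:density}
 a_k(s)=\bigl(rK+\cP_\delta a_{k-1}(s-\delta)\bigr)\one_{(0,b_k(s)]}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app}, which adapts the arguments of \cite{Ano,AnoIto}.
\end{proof}

In calendar time the boundary is $b^{[k]}(t):=b_k(T-t)$, and the perpetual threshold is
$b^{[k]}_\infty:=b_k(\infty)$. The next estimate lets us avoid any regularity theory for
the boundary. It is an $L^1$-contraction argument of the kind familiar from \cite{CrT}.

\begin{lemma}[Weighted total variation of the premiums]\label{lem:tv}
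Let $\fm$ be a measure on $(0,\infty)$ with a continuous positive density. Suppose that
$\fm\cP_u=e^{-\lambda u}\fm$ for some $\lambda>0$ and all $u\ge0$, and that
$\fm(V_1(\infty))<\infty$. Then
\begin{align*}
 \int_\R e^{\lambda s}\,\fm\bigl(|\mu_k(\mathrm ds)-a_k(\infty)\dd s|\bigr)
 \le k(k+1)\,\fm(V_1(\infty)).
\end{align*}
\end{lemma}
\begin{proof}
For real numbers, $|a^+-b^+|+|a^--b^-|=|a-b|$. Hence \eqref{eq:xi} and \eqref{eq:parts}
give, for $n\ge0$,
\begin{align*}
 |f_k^n-f_k^\infty|+|e_k^n-e_k^\infty|
 \le\cP_h|f_k^{n-1}-f_k^\infty|+\cP_\delta|e_{k-1}^{n-M}-e_{k-1}^\infty|.
\end{align*}
Put $J_k:=\sum_{n\in\mathbb Z}e^{\lambda nh}\fm(|e_k^n-e_k^\infty|)$. Multiply the
inequality by $e^{\lambda nh}$, integrate against $\fm$, and sum over $n\ge0$. The terms
containing $f_k$ telescope, and $f_k^{-1}=0$. Thus the indices $n\ge0$ contribute at
most $\fm(V_k^\infty)+J_{k-1}$ to $J_k$.

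Since $\fm(e_k^\infty)=(1-e^{-\lambda h})\fm(V_k^\infty)$, the indices $n<0$ contribute
at most $\fm(V_k^\infty)$. By \eqref{eq:split}, $J_k\le J_{k-1}+2k\,\fm(V_1(\infty))$.
Sum over the levels and let $h\downarrow0$, using Proposition~\ref{prop:structure}(iii)
and lower semicontinuity of total variation.
\end{proof}

\section{Monotonicity of the two-right boundary}\label{sec:two}
On $(T-\delta,T)$ only one right can be used, so $b^{[m]}=b^{[1]}$ is nondecreasing
there. For two rights there is a second such range.

\begin{theorem}[Monotonicity two periods before maturity]\label{th:two}
For every admissible volatility, $s\mapsto f_2(s,x)$ is nondecreasing on
$[2\delta,\infty)$. Consequently, $b^{[2]}$ is nondecreasing on $[0,T-2\delta]$.
\end{theorem}
\begin{proof}
Put $\Theta_k^n:=V_k^{n+1}-V_k^n\ge0$. By \eqref{eq:berm},
$\Theta_1^n\le\cP_h\Theta_1^{n-1}$ for $n\ge1$. Therefore
$Z_j^n:=\cP_{jh}\Theta_1^{n-j}$ is nondecreasing in $j\in\{0,\ldots,n\}$. We claim that
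\begin{align*}
 \Theta_2^n\ge Z^n_{j(n)},\qquad j(n):=\min\{M,(n-M+1)^+\},\qquad n\ge0.
\end{align*}
For $n<M$ this follows from $V_2^n=V_1^n$ and $V_2^{n+1}\ge V_1^{n+1}$.
For $n\ge M$, compare the two branches of \eqref{eq:berm} and use induction on $n$:
\begin{align*}
 \Theta_2^n\ge\min\{\cP_\delta\Theta_1^{n-M},\cP_h\Theta_2^{n-1}\}
 \ge\min\{Z_M^n,Z^n_{j(n-1)+1}\}.
\end{align*}
Both lower indices lie in $[j(n),n]$, which proves the claim.

For $n\ge2M-1$ the claim says that $f_2^{n+1}\ge f_2^n$. Letting $h\downarrow0$ proves
the first assertion. The stopping sets therefore shrink as $s\ge2\delta$ increases.
\end{proof}

\section{Reflectionless volatilities}\label{sec:vol}
\subsection{Normalization and spectral data}
Fix $\vartheta\in(0,1)$, let $0<\sigma_0^2\le2\vartheta r$, and set
\begin{align*}
 \kappa:=\frac{(r+\sigma_0^2/2)^2}{2\sigma_0^2},\qquad
 p:=\frac{2r-\sigma_0^2}{2r+\sigma_0^2}\in[p_0,1),\qquad
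 p_0:=\frac{1-\vartheta}{1+\vartheta}.
\end{align*}
A change of the unit of time replaces $(r,\sigma^2,\delta,T)$ by
$(r/\kappa,\sigma^2/\kappa,\kappa\delta,\kappa T)$. In this section and the next we may
therefore assume that
\begin{align*}
 r=1-p^2,\qquad \sigma_0^2=2(1-p)^2.
\end{align*}

Fix \emph{spectral data} $0=\lambda_1<\lambda_2<\cdots<\lambda_N$ and
$\omega_1,\ldots,\omega_N>0$. For a small $\nu>0$ and $\delta>2\lambda_N/\nu^2$, define
\begin{align*}
 \nu_i:=\sqrt{\nu^2-\lambda_i/\delta},\qquad
 c_i:=\sqrt{\frac{\omega_i}{2\nu\delta}},\qquad q_i(z):=c_ie^{\nu_iz}.
\end{align*}
Let $\phi_1,\ldots,\phi_N$ solve the linear system
\begin{equation}\label{eq:KM}
 \phi_i+\sum_{j=1}^N\frac{q_iq_j}{\nu_i+\nu_j}\,\phi_j=q_i,\qquad 1\le i\le N,
\end{equation}
whose matrix is the identity plus a positive definite matrix. For real
$\alpha\notin\{-\nu_1,\ldots,-\nu_N\}$, put
\begin{equation}\label{eq:jost}
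 U:=-4\sum_i\nu_i\phi_i^2,\qquad
 \psi_\alpha(z):=e^{\alpha z}\Bigl(1-\sum_i\frac{q_i(z)\phi_i(z)}{\nu_i+\alpha}\Bigr).
\end{equation}

\begin{theorem}[Reflectionless potentials; see \cite{KM,GGKM}]\label{th:KM}
The potential $U$ is smooth and decays exponentially, and the products $q_i\phi_i$ are
bounded on $\R$. The $\phi_i$ are orthonormal eigenfunctions of $-\partial_z^2+U$ in
$L^2(\R)$, with eigenvalues $-\nu_i^2$, and $\phi_1>0$. The spectrum on their orthogonal
complement is $[0,\infty)$. Finally, $\psi_\alpha''=(\alpha^2+U)\psi_\alpha$.
\end{theorem}

Evaluating the Wronskian at $-\infty$ shows that, for $\alpha>\nu$, the kernel of
$(-\partial_z^2+U+\alpha^2)^{-1}$ is
\begin{equation}\label{eq:green}
 \frac1{2\alpha}\,\psi_\alpha(z\wedge z')\,\psi_{-\alpha}(z\vee z').
\end{equation}
We use the notation
\begin{align*}
 H:=-\partial_z^2+1+U,\qquad \lambda:=1-\nu^2,\qquad S_u:=e^{-u(H-\lambda)} .
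\end{align*}
The operator $H-\lambda$ has the eigenvalues $\lambda_i/\delta$, and the rest of its
spectrum is $[\nu^2,\infty)$. Also $H\psi_1=0$ and $H\psi_p=r\psi_p$.

\subsection{Construction of the volatility}
Put $\rho_\alpha:=\psi_\alpha'/\psi_\alpha$ and $\Sigma:=(\rho_1-\rho_p)/(1-p)$.

\begin{lemma}[Size of the perturbation]\label{lem:small}
If $32N^2\nu^2\le p_0^2$, then $|U|\le1/2$, the functions $\psi_p$ and $\psi_1$ are
positive, and $\Sigma\ge1$. Moreover,
\begin{align*}
 \|\partial_z^j(\Sigma-1)\|_\infty\le C_j\nu^2,\qquad j\ge0,
\end{align*}
where $C_j$ depends only on $j$, $N$ and $p_0$.
\end{lemma}
\begin{proof}
The eigenvalue equation gives
$\|\phi_i\|_\infty^2\le\|\phi_i\|_2\|\phi_i'\|_2\le\|U\|_\infty^{1/2}$.
By \eqref{eq:jost}, $\|U\|_\infty\le16N^2\nu^2$. The equation then bounds $\phi_i''$,
interpolation bounds $\phi_i'$, and repeated differentiation gives
$\|U^{(j)}\|_\infty\le C_j\nu^{j+2}$.

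For $\alpha\in\{p,1\}$ we have $\rho_\alpha'=\alpha^2+U-\rho_\alpha^2$ and
$\rho_\alpha(-\infty)=\alpha$. Comparison with constants yields
$(\alpha^2-\|U\|_\infty)^{1/2}\le\rho_\alpha\le\alpha$. In particular $\psi_\alpha$ has
no zero. Subtracting the two Riccati equations gives
\begin{align*}
 (\Sigma-1)'+(\rho_1+\rho_p)(\Sigma-1)=1+p-\rho_1-\rho_p\in[0,C\nu^2],
 \qquad \Sigma(-\infty)=1.
\end{align*}
Since $\rho_1+\rho_p\ge1/2$, we obtain $0\le\Sigma-1\le C\nu^2$. The derivative bounds
follow by differentiating these equations.
\end{proof}

From now on $\nu$ is so small that Lemma~\ref{lem:small} applies and
$\Sigma\le1+p_0/2$. We let $\delta\to\infty$. Constants and error terms may depend on
the spectral data, $\nu$, $p_0$ and the number of rights. They are uniform in
$p\in[p_0,1)$ and $K$.

For $z\le1$, system \eqref{eq:KM} gives $|\phi|\le|q|=O(\delta^{-1/2})$ in the Euclidean
norm. Substituting this into \eqref{eq:KM} and \eqref{eq:jost}, we find
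\begin{equation}\label{eq:local}
 \phi_i=q_i\bigl(1+O(\delta^{-1})\bigr),\qquad
 \psi_\alpha=e^{\alpha z}\bigl(1+O(\delta^{-1})\bigr)\qquad(z\le1),
\end{equation}
uniformly for $\alpha\in[0,1]\cup\{-1\}$. By the differential equation,
$\rho_\alpha(0)=\alpha+O(\delta^{-1})$ for these $\alpha$.

Define the price coordinate $x(z)$, a constant multiple of $\psi_1/\psi_p$, and the
volatility by
\begin{equation}\label{eq:model}
 (\log x)'=(1-p)\Sigma,\qquad
 \frac K{x(0)}=1+\frac{(1-p)\Sigma(0)}{\rho_p(0)-\rho_{-1}(0)},\qquad
 \sigma(x(z)):=\sigma_0\Sigma(z).
\end{equation}
Note that $x\partial_x=((1-p)\Sigma)^{-1}\partial_z$ and $(1-p)^{-1}\le2r/\sigma_0^2$.
By Lemma~\ref{lem:small}, $\sigma$ is admissible and
\begin{equation}\label{eq:close-nu}
 \bigl\|(x\partial_x)^j(\sigma/\sigma_0-1)\bigr\|_\infty\le C_j'\,\nu^2\,(r/\sigma_0^2)^j,
 \qquad j\ge0,
\end{equation}
where $C_j'$ depends only on $j$, $N$ and $p_0$.

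For a function $F$ of the price, write
\begin{align*}
 \widetilde F(z):=\frac{\psi_p(z)F(x(z))}{rK}.
\end{align*}
Put $G:=\widetilde g$ and $v_k:=\widetilde V_k$. Let $z_K$ and $\beta_k(s)$ be the
$z$-coordinates of $K$ and $b_k(s)$.

\begin{lemma}[The problem in the coordinate $z$]\label{lem:z}
The map $F\mapsto\widetilde F$ carries $r-\cL$ to $H$ and $\cP_u$ to $e^{-uH}$.
For all large $\delta$:
\begin{enumerate}[label={\rm(\roman*)}]
\item $x(0)=b_*$ and $0<z_K\le1$;
\item $S_uv_k(\infty)$ is bounded in $L^2\cap L^\infty$, uniformly in $u\ge0$, and
$v_1(\infty,1)\ge C^{-1}$;
\item $0\le\beta_k(s)\le Ce^{-\lambda(s\wedge\delta)/2}$ for $0<s\le\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\psi_p^{-1}H\psi_p=r-(\partial_z^2+2\rho_p\partial_z)$ as operators. In the
coordinate $x$, the operator in parentheses has second-order coefficient
$(x')^2=\sigma^2x^2/2$. It maps $x$ to $rx$, because $H\psi_1=0$. Hence it equals $\cL$.
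The identity for the semigroups follows from the Girsanov and Feynman--Kac formulas.

(i) The function $\psi_{-1}/\psi_p$ solves $\cL\varphi=r\varphi$, is positive near
$x=0$, and vanishes at infinity. It is therefore the decreasing solution, and the middle
equation of \eqref{eq:model} is \eqref{eq:perp} with $b_*=x(0)$. Since
$\rho_p(0)-\rho_{-1}(0)=1+p+o(1)$, we have $1<K/x(0)\le2-p$. Thus
$0<(1-p)z_K\le\log(2-p)\le1-p$.

(ii) The function $v_1(\infty)$ belongs to $L^2$ and solves
$Hv_1(\infty)=\psi_p\one_{\{z<0\}}$. The right side is bounded in $L^2$ and
$H\ge\lambda$, so $v_1(\infty)$ is bounded in $W^{2,2}(\R)$. Now use
$0\le v_k(\infty)\le kv_1(\infty)$. The semigroup $S_u$ contracts $L^2$, and for $u\le1$
its kernel is at most a constant times the heat kernel. This gives the first assertion.
By \eqref{eq:green} and \eqref{eq:local}, $v_1(\infty,1)=(2e(1+p))^{-1}+o(1)$.

(iii) On $(0,z_K)$ the function $w:=v_1(\infty)-G\ge0$ satisfies
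$w''=(1+U)w+\psi_p\ge1/2$, with $w(0)=w'(0)=0$. Hence $w(z)\ge z^2/4$. By
\eqref{eq:split} and (ii),
\begin{align*}
 \widetilde f_k(s)-G\ge v_1(s)-G-e^{-\delta H}v_{k-1}(\infty)
 \ge z^2/4-Ce^{-\lambda s}-Ce^{-\lambda\delta}
\end{align*}
on $[0,z_K]$. The left side vanishes at $\beta_k(s)\in[0,z_K]$.
\end{proof}

\section{Limit profile of the exercise boundary}\label{sec:profile}
A hat denotes the Laplace transform in the scaled horizon $\theta=s/\delta$. Put
\begin{align*}
 Q_0(\zeta):=\sum_{i=1}^N\frac{\omega_i}{\zeta+\lambda_i},\qquad
 Q_1(\zeta):=\sum_{i=1}^N\frac{\omega_ie^{-\lambda_i}}{\zeta+\lambda_i},
\end{align*}
and define the \emph{profile} $y_m$ on $(0,\infty)$ by
\begin{equation}\label{eq:profile}
 \widehat y_m(\zeta)=1-\sum_{j=0}^{m-1}e^{-j\zeta}\frac{Q_1(\zeta)^j}{(1+Q_0(\zeta))^{j+1}} .
\end{equation}
After the constant $1$ is combined with the term $j=0$, each rational factor vanishes at
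infinity and has only negative poles. Thus $y_m$ is a finite sum of translated
exponential polynomials. It is continuous away from the integers.

\begin{theorem}[Weak limit of the boundary]\label{th:profile}
Fix $m\ge1$, the spectral data and $\nu$ as in Section~\ref{sec:vol}, and consider the
model \eqref{eq:model}. There are numbers $A=A(\delta,p)$, lying in $[C^{-1},C]$ for
large $\delta$, with the following property. For every continuous $\Phi$ with compact
support in $(0,\infty)\setminus\mathbb N$,
\begin{align*}
 \int\Phi(s/\delta)\,e^{\lambda s}\bigl(\beta_m(s)-\beta_m(\infty)\bigr)\dd s
 =A\int\Phi(\theta)y_m(\theta)\dd\theta+o(1)
\end{align*}
as $\delta\to\infty$, uniformly in $p\in[p_0,1)$.
\end{theorem}
\begin{proof}
Write $\langle\cdot,\cdot\rangle$ for the pairing in $z$ and $\|\cdot\|$ for the norm of
$L^1(\R)+L^2(\R)$. For $s\in\R$ define
\begin{align*}
 u_k(s):=e^{\lambda s}\bigl(v_k(\infty)-v_k(s)\bigr),\qquad
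 E_k(\mathrm ds):=e^{\lambda s}\bigl(\widetilde\mu_k(\mathrm ds)-\widetilde a_k(\infty)\dd s\bigr).
\end{align*}
Then $(\partial_s+H-\lambda)u_k=-E_k$. The measure $E_k$ takes its values in functions
of $z$ supported in $(-\infty,1]$.

Every point $z\le0$ belongs to all stopping sets. Consequently,
\begin{equation}\label{eq:contact}
 u_k(s)-S_\delta u_{k-1}(s-\delta)=e^{\lambda s}G\one_{\{s<0\}}\qquad(z\le0).
\end{equation}

\emph{Step 1: a priori bounds.}
Apply Lemma~\ref{lem:tv} with $\fm(F):=c_1^{-1}\langle\widetilde F,\phi_1\rangle$. This
measure is allowed because $H\phi_1=\lambda\phi_1$, and
\begin{align*}
 \fm(V_1(\infty))=\frac1{\lambda c_1}\int_{-\infty}^0\psi_p\phi_1\dd z\le C.
\end{align*}
Since $\phi_1/c_1\ge1/2$ on $[0,1]$, we obtain
$\int_\R\|E_k(\mathrm ds)\one_{[0,1]}\|_1\le C$.

On $z<0$, equation \eqref{eq:f-eq} gives
\begin{align*}
 E_k=S_\delta E_{k-1}(\cdot-\delta)+G\,\dirac_0(\mathrm ds)
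     -e^{\lambda s}\psi_p\one_{\{s<0\}}\dd s .
\end{align*}
The operator $S_\delta$ is uniformly bounded from $L^1+L^2$ to $L^2$, and
$0\le G\le v_1(\infty)$. Induction on $k$ therefore yields
\begin{equation}\label{eq:apriori}
 \int_\R\|E_k(\mathrm ds)\|\le C,\qquad \|\widetilde a_k(\infty)\|\le C .
\end{equation}
The second bound is the part $s<0$ of the first.

\emph{Step 2: the refractory period retains only the bound states.}
Let $E\in L^1+L^2$ be supported in $(-\infty,1]$. Write $S_\delta=S_1S_{\delta-2}S_1$
and apply the spectral theorem to the middle factor. Together with \eqref{eq:local},
this gives
\begin{equation}\label{eq:rank}
 \begin{aligned}
 S_\delta E&=\sum_ie^{-\lambda_i}\langle E,\phi_i\rangle\phi_i
      +O\bigl(e^{-\nu^2\delta}\|E\|\bigr)\quad\text{in }L^\infty,\\
 \langle E,\phi_i\rangle&=c_i\bigl(\langle E,e^{\nu z}\rangle+O(\|E\|/\delta)\bigr).
 \end{aligned}
\end{equation}
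In particular,
\begin{equation}\label{eq:negligible}
 \int_{-\infty}^1e^{\nu z}|S_\delta E|\dd z\le C\|E\|/\delta .
\end{equation}

Fix $\zeta>0$; error terms may now also depend on $\zeta$. Let
$R:=(H-\lambda+\zeta/\delta)^{-1}$. This operator multiplies $\phi_i$ by
$\delta/(\zeta+\lambda_i)$ and has norm at most $\nu^{-2}$ on the orthogonal complement
of the $\phi_i$. Since $2\nu\delta c_i^2=\omega_i$, the same argument shows that
\begin{equation}\label{eq:RS}
 2\nu(RS_\delta E)(0)=Q_1(\zeta)\langle E,e^{\nu z}\rangle+O(\|E\|/\delta).
\end{equation}

\emph{Step 3: the resolvent near the strike.}
The kernel of $R$ is \eqref{eq:green} with $\alpha=(\nu^2+\zeta/\delta)^{1/2}$. We have
\begin{align*}
 \frac{c_i^2}{\alpha-\nu_i}=\frac{\alpha+\nu_i}{2\nu}\,\frac{\omega_i}{\zeta+\lambda_i}.
\end{align*}
Hence \eqref{eq:jost} and \eqref{eq:local} give
$\psi_{-\alpha}(z)=e^{-\nu z}+Q_0(\zeta)e^{\nu z}+O(\delta^{-1})$ on $[0,1]$.
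Put $\varpi(z):=2\sinh(\nu z^+)$. For $E$ as in Step~2, we obtain
\begin{align}
 2\nu(RE)(0)&=(1+Q_0(\zeta))\langle E,e^{\nu z}\rangle-\langle E,\varpi\rangle
      +O(\|E\|/\delta),\label{eq:R0}\\
 2\nu(RE)(1)&=(e^{-\nu}+Q_0(\zeta)e^\nu)\langle E,e^{\nu z}\rangle
      +O(\|E\|/\delta).\label{eq:R1}
\end{align}

\emph{Step 4: the layer near maturity.}
Put $\widehat E_k:=\int_\R e^{-\zeta s/\delta}E_k(\mathrm ds)$. By \eqref{eq:apriori},
$\|\widehat E_k\|\le C$ once $\zeta/\delta\le\lambda/2$. We claim that
\begin{equation}\label{eq:layer}
 \langle\widehat E_k,\varpi\rangle=D+o(1),\qquad
 D:=\int_{[0,\sqrt\delta]}\langle E_1(\mathrm ds),\varpi\rangle .
\end{equation}
The number $D$ is bounded and depends on neither $k$ nor $\zeta$.

For $s>\sqrt\delta$, Lemma~\ref{lem:z}(iii) shows that $E_k$, including its atoms, is
supported in $z\le Ce^{-\lambda\sqrt\delta/2}$. By \eqref{eq:apriori}, these times
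contribute $o(1)$. For $s\le\sqrt\delta$, the term containing $\widetilde a_k(\infty)$
contributes $O(e^{\lambda\sqrt\delta}e^{-\lambda\delta/2})$, again by
Lemma~\ref{lem:z}(iii). In the remaining term we have $0\le s\le\sqrt\delta$, so
$\mu_k=\mu_1$ and $e^{-\zeta s/\delta}=1+o(1)$. Since
$\langle\widetilde a_1(\infty),\varpi\rangle=0$, this proves \eqref{eq:layer}.

\emph{Step 5: a scalar recursion.}
Let $F_k$ be the image of the signed measure $\langle E_k(\mathrm ds),e^{\nu z}\rangle$
under $s\mapsto s/\delta$. Thus $\widehat F_k=\langle\widehat E_k,e^{\nu z}\rangle$.

By \eqref{eq:split} and Lemma~\ref{lem:z}(ii), the norm of $u_k(s)$ in
$L^2\cap L^\infty$ is at most $Ce^{\lambda(s\wedge0)}$. Hence
$\widehat u_k:=\int_\R e^{-\zeta s/\delta}u_k(s)\dd s$ is continuous and square
integrable, and $\widehat u_k=-R\widehat E_k$. Transforming \eqref{eq:contact} at $z=0$
gives
\begin{align*}
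 (R\widehat E_k)(0)-e^{-\zeta}(RS_\delta\widehat E_{k-1})(0)=-\frac{G(0)}{\lambda-\zeta/\delta}.
\end{align*}
Set $A:=2\nu G(0)/\lambda-D$, which is bounded. By \eqref{eq:RS}, \eqref{eq:R0} and
\eqref{eq:layer},
\begin{equation}\label{eq:scalar}
 (1+Q_0)\widehat F_k=-A+e^{-\zeta}Q_1\widehat F_{k-1}+o(1),\qquad \widehat F_0=0 .
\end{equation}
Iteration yields $\widehat F_m=A(\widehat y_m-1)+o(1)$.

To see that $A$ stays positive, take $k=1$ and $\zeta=1$. We have $u_1\ge0$, so the
times $s<0$ and Lemma~\ref{lem:z}(ii) show that $\widehat u_1\ge C^{-1}$ at $z=1$.
By \eqref{eq:R1}, $\widehat F_1\le-C^{-1}$ for large $\delta$. Now \eqref{eq:scalar}
gives $A\ge C^{-1}$.

\emph{Step 6: return to the boundary.}
The measures $F_m$ have bounded total variation. On $\theta<0$ they have a density
bounded by $C\delta e^{\lambda\delta\theta}$. Every sequence of pairs $(\delta,p)$ with
$\delta\to\infty$ therefore has a subsequence along which $A$ converges, $F_m$ converges
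vaguely to a finite signed measure on $[0,\infty)$, and the Laplace transforms converge
to that of the limit for all $\zeta>0$. Uniqueness of the Laplace transform identifies
the limit as $(\lim A)(y_m\dd\theta-\dirac_0)$. Thus
\begin{equation}\label{eq:weak}
 \int\Phi\dd F_m=A\int\Phi\,y_m\dd\theta+o(1).
\end{equation}

Away from the deadlines, write $E_k(s)$ for the density of $E_k$. By \eqref{eq:density},
\begin{align*}
 \langle E_m(s),e^{\nu z}\rangle
 &=e^{\lambda s}\int_{\beta_m(\infty)}^{\beta_m(s)}
   \bigl(\psi_p+e^{-\lambda\delta}S_\delta\widetilde a_{m-1}(\infty)\bigr)e^{\nu z}\dd z\\
 &\quad+\int_{-\infty}^{\beta_m(s)}e^{\nu z}S_\delta E_{m-1}(s-\delta)\dd z .
\end{align*}
The last term is $O(\delta^{-1})$ in $L^1(\mathrm ds)$, by \eqref{eq:negligible} and
\eqref{eq:apriori}. In the first integral the integrand is $1+o(1)$, uniformly for
$s\ge\sqrt\delta$, by \eqref{eq:local} and Lemma~\ref{lem:z}(iii). The left side is
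bounded in $L^1(\mathrm ds)$. Hence it differs from
$e^{\lambda s}(\beta_m(s)-\beta_m(\infty))$ by $o(1)$ in $L^1(\sqrt\delta,\infty)$.
The theorem now follows from \eqref{eq:weak}.
\end{proof}

\begin{corollary}[From signs of the profile to the boundary]\label{cor:sign}
In the setting of Theorem~\ref{th:profile}, let $J\subset(0,\infty)\setminus\mathbb N$
be a compact interval of positive length on which $y_m$ has no zero. For all large
$\delta$, uniformly in $p$:
\begin{enumerate}[label={\rm(\roman*)}]
\item $b_m(s)-b_m(\infty)$ has the strict sign of $y_m|_J$ for some $s\in\delta J$;
\item if $y_m<0$ on $J$, there are $s<s'$ in $\delta J$ with $b_m(s)<b_m(s')$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use a nonzero $\Phi\ge0$ supported in $J$. For (ii), use two such functions,
supported in the first and the last third of $J$. They give $s$ and $s'$, with
$s'-s\ge\delta|J|/3$, such that
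\begin{align*}
 \beta_m(s)-\beta_m(\infty)\le-\frac{e^{-\lambda s}}{C\delta},\qquad
 \beta_m(s')-\beta_m(\infty)\ge-\frac{Ce^{-\lambda s'}}\delta .
\end{align*}
The assertion follows as soon as $e^{\lambda\delta|J|/3}>C^2$.
\end{proof}

\section{Oscillating exercise boundaries}\label{sec:osc}
\subsection{Profiles with many sign changes}
\begin{lemma}[Separated time scales]\label{lem:many}
For every $m\ge2$ and $N\ge1$ there are spectral data such that each interval $(j,j+1)$,
$1\le j<m$, contains $2N$ increasing points at which $y_m$ has the signs
$+,-,\ldots,+,-$.
\end{lemma}
\begin{proof}
\emph{Step 1: convolution powers with many modes.}
For small $\eta>0$ put
\begin{align*}
 \chi(t):=\sum_{i=1}^N\eta^{-i}\exp(-\eta^{-2i}t),\qquad t\ge0 .
\end{align*}
Fix $i$. In $\eta^i\chi(\eta^{2i}t)$, a term with index $l<i$ has height $\eta^{i-l}$,
and a term with index $l>i$ has mass $\eta^{l-i}$. Hence this function tends to $e^{-t}$
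in $L^1_{\rm loc}[0,\infty)$ as $\eta\downarrow0$.

For $2\le n\le m$, a positive multiple of $\chi^{*n}(\eta^{2i}t)$ therefore tends to
$t^{n-1}e^{-t}$ in the same sense. The limit is strictly increasing on $(1/2,1)$ and
strictly decreasing on $(m,m+1)$. Monotonicity passes to $L^1$ limits. Thus, for small
$\eta$, the derivative $(\chi^{*n})'$ is positive somewhere in $\eta^{2i}(1/2,1)$ and
negative somewhere in $\eta^{2i}(m,m+1)$. Fix $\eta$ so that this holds for all $i$ and
$n$, and $\eta^2(m+1)<1/2$. Each $(\chi^{*n})'$ then has the signs $+,-,\ldots,+,-$ at
$2N$ increasing points.

\emph{Step 2: the spectral data.}
The rational function $\widehat\chi$ has $N$ negative poles and a negative derivative.
It therefore has $N-1$ simple zeros $-\lambda_2^0>\cdots>-\lambda_N^0$, which interlace
the poles. With $\lambda_1^0:=0$, partial fractions give
\begin{align*}
 \frac{\chi(0)}{\zeta\widehat\chi(\zeta)}=1+\sum_{i=1}^N\frac{\omega_i^0}{\zeta+\lambda_i^0},
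 \qquad \omega_1^0=\frac{\chi(0)}{\widehat\chi(0)},\qquad
 \omega_i^0=\frac{\chi(0)}{-\lambda_i^0\widehat\chi'(-\lambda_i^0)}>0\quad(i\ge2).
\end{align*}
Take $\lambda_i:=L\lambda_i^0$ and $\omega_i:=L\omega_i^0$ with $L$ large. Then
\begin{align*}
 \frac1{1+Q_0(L\zeta)}=\frac{\zeta\widehat\chi(\zeta)}{\chi(0)},\qquad
 \frac{Q_1(L\zeta)}{1+Q_0(L\zeta)}
 =\frac{\widehat\chi(\zeta)}{\widehat\chi(0)}
  +\sum_{i\ge2}\frac{\omega_i^0e^{-L\lambda_i^0}}{\chi(0)}\,
   \frac{\zeta\widehat\chi(\zeta)}{\zeta+\lambda_i^0}=:\widehat\chi_L(\zeta).
\end{align*}
Here $\chi_L$ is a combination of the same exponentials as $\chi$. Its coefficients
tend to those of $\chi/\widehat\chi(0)$ as $L\to\infty$.

For $j\ge1$, the $j$th term of \eqref{eq:profile}, with its minus sign, is the transform of
\begin{align*}
 -\frac L{\chi(0)}\,(\chi*\chi_L^{*j})'\bigl(L(\theta-j)\bigr)\one_{\{\theta>j\}} .
\end{align*}
At $\theta=j+t/L$, the earlier terms are exponentially small in $L$ and the later ones
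vanish. Hence
\begin{equation}\label{eq:fast}
 \lim_{L\to\infty}\frac1L\,y_m(j+t/L)=-\frac{(\chi^{*(j+1)})'(t)}{\chi(0)\widehat\chi(0)^j},
 \qquad t>0,\quad 1\le j<m .
\end{equation}
For large $L$, the profile thus has the signs $-,+,\ldots,-,+$ at $2N$ increasing points
of each $(j,j+1)$. To obtain the stated pattern, carry out the construction with $N+1$
exponentials and discard the first and the last point.
\end{proof}

\subsection{Profiles with one bound state}
Let $N=1$ and $\omega:=\omega_1$, so that $Q_0=Q_1=\omega/\zeta$. Put $\gamma_0:=0$ and
$\gamma_j(t):=\omega^jt^{j-1}e^{-\omega t}\one_{\{t\ge0\}}/(j-1)!$ for $j\ge1$. Then
\begin{equation}\label{eq:erlang}
 y_m(\theta)=\sum_{j=0}^{m-1}(\gamma_{j+1}-\gamma_j)(\theta-j).
\end{equation}
Let $y$ be the same sum over all $j\ge0$. It agrees with $y_m$ on $(0,m)$, and
$\widehat y=\omega(1-e^{-\zeta})/(\zeta+\omega(1-e^{-\zeta}))$. Equivalently,
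\begin{equation}\label{eq:delay}
 y(\theta)=\omega e^{-\omega\theta}\quad(0\le\theta<1),\qquad
 y(\theta)=-\omega\int_{\theta-1}^\theta y(u)\dd u\quad(\theta\ge1).
\end{equation}

\begin{lemma}[Where the profile can be negative]\label{lem:one}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item For every noninteger $\theta>1$ there is $\omega>0$ with $y(\theta)<0$.
\item Let $0<c<2/(3\pi e)$ and $\omega e^\omega=3\pi/2$. For all large $m$, the profile
$y_m$ is negative on a nonempty open subinterval of $((1+c)m-1,(1+c)m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Proof of (i).}
The function $y$ is continuous on $[1,\infty)$, and $y(1)<0$. By \eqref{eq:delay},
\begin{equation}\label{eq:dde}
 (e^{\omega u}y(u))'=\omega e^{\omega u}y(u-1),\qquad u>1,\ u\ne2 .
\end{equation}
Set $\theta_{-1}:=0$ and $\theta_0:=1$. We show that the zeros
$\theta_1<\theta_2<\cdots$ of $y$ are simple and satisfy
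\begin{equation}\label{eq:zeros}
 \theta_{i-1}+1<\theta_{i+1}<\theta_i+1,\qquad i\ge0 .
\end{equation}
Suppose that $y$ has one strict sign on $(\theta_{i-1},\theta_i)$ and the opposite
strict sign on $(\theta_i,\theta_{i-1}+1]$. For $i=0$, read the latter set as $\{1\}$.
Equation \eqref{eq:delay} at $\theta_i+1$ forces a zero in $(\theta_i,\theta_i+1)$, and
the first such zero satisfies \eqref{eq:zeros}. By \eqref{eq:dde}, $e^{\omega u}y(u)$
has a nonvanishing derivative on $(\theta_{i-1}+1,\theta_i+1)$. Thus $\theta_{i+1}$ is
simple and the induction continues.

It follows that $y<0$ on $(\theta_{2n-2},\theta_{2n-1})$ for every $n\ge1$, and that
each $\theta_i$ is continuous in $\omega$. Let $n<\theta<n+1$. The open sets
\begin{align*}
 \{\omega:\theta_{2n-1}>\theta\}\qquad\text{and}\qquad\{\omega:\theta_{2n-2}<\theta\}
\end{align*}
cover $(0,\infty)$. By \eqref{eq:erlang}, $\theta_1=1+(1-e^{-\omega})/\omega$, which
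tends to $2$ as $\omega\downarrow0$. Since $\theta_{2n-1}\ge\theta_1+n-1$, the first set
is nonempty. As $\omega\to\infty$,
\begin{align*}
 \omega^{-1}y(j+t/\omega)\longrightarrow t^{j-1}e^{-t}(t-j)/j!,\qquad j\ge1,\ t>0.
\end{align*}
Taking $t=1/2$ and $t=2j$ for $1\le j\le n$ gives $2n-1$ zeros below $n+2n/\omega$.
Thus the second set is nonempty as well. By connectedness the two sets meet, which
proves (i).

\emph{Proof of (ii).}
The number $\zeta_0:=-\omega+3\pi\mathrm i/2$ satisfies
$\zeta_0+\omega=\omega e^{-\zeta_0}$. Define
\begin{align*}
 W(\theta):=\int_{\theta-1}^\theta y(u)\bigl(1-e^{-\zeta_0(u-\theta+1)}\bigr)\dd u,
 \qquad\theta\ge1 .
\end{align*}
By \eqref{eq:delay}, $W'=\zeta_0W+(1-e^{-\zeta_0}+\zeta_0/\omega)y=\zeta_0W$. Also
$\operatorname{Im}W(1)=2\omega/(3\pi)\ne0$. With $\theta_*:=(1+c)m$ and
$J:=[\theta_*-1,\theta_*]$, it follows that $\int_J|y|\ge C^{-1}e^{-\omega\theta_*}$ for
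an absolute constant $C$. On the other hand,
\begin{align*}
 \int_J|y|=-\frac{y(\theta_*)}\omega+2\int_Jy^-\le(2+\omega^{-1})\max_Jy^- .
\end{align*}
Hence $\min_Jy\le-C^{-1}e^{-\omega\theta_*}$, with a new absolute constant.

For $\theta\in J$ and $j\ge m$ we have $\theta-j\le cj$, and
$(cj)^{j-1}/(j-1)!\le(ce)^j/c$. Therefore
\begin{align*}
 y_m(\theta)-y(\theta)\le\sum_{j\ge m}\gamma_j(\theta-j)
 \le\frac{e^{-\omega\theta}}c\sum_{j\ge m}\Bigl(\frac{3\pi ec}2\Bigr)^j
 =o(e^{-\omega\theta_*})\qquad(m\to\infty).
\end{align*}
Thus $\min_Jy_m<0$ for large $m$. Since $y_m$ is continuous on $J$, assertion (ii)
follows.
\end{proof}

\subsection{The counterexamples}
We return to the original unit of time. Fix $\vartheta\in(0,1)$, $\varepsilon>0$ and an
integer $\ell\ge1$. The parameters $r,\sigma_0,\delta,K>0$ will be subject to
\begin{equation}\label{eq:regime}
 \sigma_0^2\le2\vartheta r,\qquad r^2\delta/\sigma_0^2\ge\Lambda,
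\end{equation}
and the volatility will satisfy
\begin{equation}\label{eq:close}
 \sup_{x>0}\Bigl|(x\partial_x)^j\Bigl(\frac{\sigma(x)}{\sigma_0}-1\Bigr)\Bigr|
 \le\varepsilon\Bigl(\frac r{\sigma_0^2}\Bigr)^j,\qquad 0\le j\le\ell .
\end{equation}
For fixed $r$ and $\sigma_0$ with $\sigma_0^2\le2\vartheta r$, condition
\eqref{eq:regime} holds for all large $\delta$. For arbitrary fixed $r$ and $\delta$, it
holds for all small $\sigma_0$.

\begin{theorem}[Arbitrarily many oscillations in each strip]\label{th:main}
Let $m\ge2$. There is $\Lambda=\Lambda(m,\ell,\varepsilon,\vartheta)$ such that, whenever
\eqref{eq:regime} holds, some admissible volatility satisfying \eqref{eq:close} has the
following property. For every $T\ge m\delta$ and every $1\le j<m$, there are times
$d_{j+1}<t_1<\cdots<t_{2\ell}<d_j$ with
\begin{align*}
 (-1)^i\bigl(b^{[m]}(t_i)-b^{[m]}_\infty\bigr)>0,\qquad 1\le i\le2\ell .
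\end{align*}
In particular, the price $b_\infty^{[m]}$ lies in the continuation region at
$t_1,t_3,\ldots$ and in the stopping region at $t_2,t_4,\ldots$.
\end{theorem}
\begin{proof}
First apply Lemma~\ref{lem:many} to obtain spectral data with $2\ell$ alternating signs
in each interval. Next choose $\nu$ so small that the requirements of
Section~\ref{sec:vol} hold and \eqref{eq:close-nu} implies \eqref{eq:close}. Both
estimates are invariant under a change of the unit of time.

Surround the $2\ell(m-1)$ points by disjoint compact intervals that contain no integer
and no zero of $y_m$. The normalized refractory period is $\kappa\delta\ge\Lambda/2$.
For large $\Lambda$, Corollary~\ref{cor:sign}(i) applies to each interval. Passing to
calendar time reverses the order of the points and gives the stated signs.
\end{proof}

\begin{theorem}[Location of the failure]\label{th:where}
Let the integer $m$ and the interval $I$ satisfy one of the following conditions:
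\begin{enumerate}[label={\rm(\roman*)}]
\item $m\ge2$, and $I$ is a nonempty open subinterval of $(1,m)$;
\item $0<c<2/(3\pi e)$, $m$ is sufficiently large in terms of $c$, and
$I=((1+c)m-1,(1+c)m)$.
\end{enumerate}
There is $\Lambda=\Lambda(m,I,\ell,\varepsilon,\vartheta)$ such that, whenever
\eqref{eq:regime} holds, some admissible volatility satisfying \eqref{eq:close} has the
following property. For every $T\ge\delta\sup I$ there are $t<t'$ in $T-\delta I$, with
no deadline in $[t,t']$, such that $b^{[m]}(t)>b^{[m]}(t')$.
In case {\rm(ii)}, $t'<d_{m-1}-cm\delta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:one}, there are spectral data with $N=1$ and a compact interval
$J\subset I\setminus\mathbb N$ of positive length on which $y_m<0$. Choose $\nu$ as in
the preceding proof and apply Corollary~\ref{cor:sign}(ii).
\end{proof}

Theorem~\ref{th:two} and case (i) settle the two-right problem for the admissible class.
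Suppose $T\ge2\delta$. On an open time interval, $b^{[2]}$ is nondecreasing in every such
model if and only if the interval does not meet $(T-2\delta,T-\delta)$. This holds for
any given $r$, $K$ and $\delta$, because $\sigma_0$ may be taken small.

For two rights, then, the failure stays within one refractory period of the deadline
$d_1$. Since $2/(3\pi e)>0.078$, case (ii) shows that no such bound holds uniformly in $m$.

\begin{remark}[Scope of Theorems~\ref{th:main} and~\ref{th:where}]
The volatilities constructed here are not constant, so the theorems do not decide the
Black--Scholes question of \cite{Ano}. They show that a proof for all Black--Scholes
parameters cannot rely only on properties shared by all admissible volatilities, such as
time homogeneity and single crossing. We claim nothing about small perturbations when
$\sigma_0^2\ge2r$, or when $r$, $\sigma_0$ and $\delta$ are all fixed and
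$\varepsilon\downarrow0$. By Lemma~\ref{lem:z}(iii), the oscillations in our examples
have an amplitude that is exponentially small in $\kappa\delta$.
\end{remark}

\appendix
\section{Threshold structure and premium measures}\label{app}
\begin{proof}[Proof of Proposition~\ref{prop:structure}]
\emph{Step 1: convergence.}
Let $nh\le s<(n+1)h$ with $n\ge0$. Clearly $V_k^n\le V_k(s)$. Round the times of an
exercise rule upward to the grid $s+h\mathbb Z$. This preserves the separation by
$\delta$ and the events $\{\tau_i\le s\}$. Each expected payoff changes by $O(\sqrt h)$,
because $g(e^y)$ is bounded and Lipschitz and $\log X$ has bounded coefficients. Hence
\begin{align*}
 V_k(s)\le\cP_{s-nh}V_k^n+C\sqrt h .
\end{align*}
By \eqref{eq:berm}, $V_k^n$ is $k$-Lipschitz, and (i) follows. For $s=\infty$ use the
grid $h\mathbb Z$. The same estimate holds for $f_k^{\lfloor s/h\rfloor}-f_k(s)$.

\emph{Step 2: single crossing.}
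We have $\cP_hV_k^{n-1}\ge\cP_\delta V_k^{n-M}\ge\cP_\delta V_{k-1}^{n-M}$, so
$\xi_k^n\ge0$. Thus, for $n\ge0$,
\begin{align*}
 e_k^n=\bigl(K-(x+\xi_k^n)\bigr)^+\le g,\qquad
 x+\xi_k^n=\cP_h(x+f_k^{n-1})-\cP_\delta e_{k-1}^{n-M}.
\end{align*}
Induction on $k$ and $n$ shows that $x+f_k^n$ is nondecreasing and $e_k^n$ is
nonincreasing in $x$. By Step~1 and \eqref{eq:split}, the continuous nonnegative
function $f_k(s)-g$ is nondecreasing on $(0,K)$ for $0\le s\le\infty$.

Induction on $n$ in \eqref{eq:xi} and \eqref{eq:parts} also gives
$\xi_k^n\le\xi_1^\infty$, $f_k^n\le V_1^\infty$ and $e_k^n\ge e_1^\infty$ for $n\ge0$.
The second inequality shows that $(0,b_*]$ lies in every stopping set. The third gives
\begin{align*}
 f_k^n\ge V_k^n-\cP_\delta V_k^{n-M}=\sum_{i=0}^{M-1}\cP_{ih}e_k^{n-i}
 \ge V_1^\infty-\cP_{(n\wedge M)h}V_1^\infty .
\end{align*}
In the limit, Dynkin's formula yields
$f_k(s)\ge rK\int_0^{s\wedge\delta}\cP_u\one_{(0,b_*]}\dd u>0$ for $s>0$.
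Thus no $x\ge K$ belongs to the stopping set, and (ii) is proved.

\emph{Step 3: the premium measures.}
Summation by parts against a test function, together with Step~1, gives the two limits
in (iii). Applying the same argument to
$f_k^n-\cP_hf_k^{n-1}=e_k^n-\cP_\delta e_{k-1}^{n-M}$ gives \eqref{eq:f-eq}.

Jensen's inequality gives $g-\cP_hg\le rKh$. For $n\ge1$ we have $f_k^{n-1}\ge g$, and
therefore $e_k^n\le rKh+\cP_\delta e_{k-1}^{n-M}$. By induction, $e_k^n\le krKh$ unless
$n\in\{0,M,\ldots,(k-1)M\}$. Together with $e_k^n\le g$, this proves the decomposition
into a bounded density and atoms.

If $f_k(s,x)>g(x)$, then $e_k^{\lfloor s/h\rfloor}(x)=0$ for all small $h$. By dominated
convergence, the density and the atoms vanish almost everywhere off the stopping set.

Away from the deadlines, the right side of \eqref{eq:f-eq} is bounded. Interior
parabolic regularity shows that $\partial_sf_k$, $\partial_xf_k$ and $\partial_{xx}f_k$
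are locally square integrable there. On $\{f_k=K-x\}$ they agree almost everywhere with
the corresponding derivatives of $K-x$. Since $(r-\cL)(K-x)=rK$, equation
\eqref{eq:f-eq} gives \eqref{eq:density}. For $s=\infty$ the same argument applies
without the time variable.
\end{proof}

\end{document}
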